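# Optimal band shapes of block companion matrices under unitary similarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the band shapes to which the Frobenius block companion matrices of all monic $d\times d$ matrix polynomials, of arbitrary degree, can be reduced by unitary similarity. Lower bandwidth $p$ and upper bandwidth $q$ are attainable exactly when $pq/(p+q)\ge\lceil 3d/2\rceil$. A block tridiagonal form with blocks of size at most $s$ is attainable exactly when $s\ge 2\lceil 3d/2\rceil$. For the class of all unitary plus rank-$d$ matrices the same holds with $2d$ in place of $\lceil 3d/2\rceil$. The lower bounds also cover approximate reductions: for each excluded shape we construct matrices of bounded norm for which the error in the spectral norm stays bounded away from zero as the size grows. In particular, nine diagonals suffice for every scalar companion matrix, and they are necessary for almost every polynomial of sufficiently large degree.

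**Keywords** CMV matrices, companion matrices, unitary plus low rank matrices, band reduction, block tridiagonal reduction, lower bounds. **MSC** 65F15, 15A21

## 1 Introduction

In [1], Bevilacqua, Del Corso and Gemignani study the reduction of a unitary matrix to CMV-like shape, a block tridiagonal form with $2\times2$ blocks that goes back to [4, 5]. They argue that eigensolvers are better served by sparse matrices than by the generators of a rank structure, especially for block problems. For a companion matrix, which is unitary plus rank one, their reduction gives a CMV-like matrix plus a full first row. A form of this kind is the input of the eigensolver in [3]. It is natural to ask how narrow a band can be reached when no full row is allowed.

The best previous bounds that we know come from Lanczos-type reductions. In [2] the same authors bring a unitary plus rank-one matrix, under nondegeneracy assumptions, to block tridiagonal form with blocks of size at most 4. Gemignani and Robol [9] compute block CMV forms, which have half-bandwidth $2k$ for a starting block with $k$ columns; see also [12]. Starting from both factors of a rank-$d$ correction, this gives half-bandwidth $4d$. As for lower bounds, Cantero, Moral and Velázquez [6] prove that five diagonals are minimal for the class of unitary operators on a Hilbert space.

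We know of no corresponding lower bound for companion matrices, and the simplest arguments do not give one. These matrices depend on fewer parameters than tridiagonal matrices. They are similar to pentadiagonal matrices if nonunitary transformations are allowed [8]. Moreover, a general reduction has no prescribed starting vector and may place the correction anywhere along the diagonal.

The aim of this paper is to find the optimal shapes. We show that half-bandwidth $4d$ is optimal for general unitary plus rank-$d$ matrices, while for block companion matrices of monic $d\times d$ polynomials of arbitrary degree the optimum is $2\lceil 3d/2\rceil$. The improvement, which is strict for $d\ge2$, comes from placing the correction in the middle of the matrix and running two reductions in opposite directions. We also determine all attainable pairs of lower and upper bandwidths and all attainable block sizes. The lower bounds hold for every unitary similarity, however it is computed, and they persist if a sufficiently small error, independent of the degree, is allowed. For $d=1$ they show that the block size 4 of [2] is optimal. They also show that the full first row in [1] cannot be replaced by any fixed number of superdiagonals if only two subdiagonals are kept.

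Section 2 describes the reduction. In Section 3 we derive a necessary condition for approximate band reduction in terms of a generating function of moments. In Section 4 we construct matrices that violate this condition and prove the optimality results. Section 5 lists some open questions.

## 2 Derivation of the band reduction

We consider two kinds of shapes.

**Definition 1.** Let $p,q,s$ be positive integers. A square matrix $T$ has shape $\mathcal B(p,q)$ if $t_{ij}=0$ whenever $i-j>p$ or $j-i>q$. It has shape $\mathcal T(s)$ if it is block tridiagonal for some partition with square diagonal blocks of size at most $s$. The *capacity* $\kappa$ and the *width* $\omega$ of these shapes are

$$
\mathcal B(p,q):\ \ \kappa=\Big\lfloor\frac{pq}{p+q}\Big\rfloor,\ \ \omega=\max\{p,q\};\qquad\quad
\mathcal T(s):\ \ \kappa=\Big\lfloor\frac s2\Big\rfloor,\ \ \omega=2s-1 .
$$

For a shape $\mathcal S$ of either kind we set

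$$
\operatorname{dist}_{\mathcal S}(A)=\inf\{\|Q^HAQ-T\|_2:\ Q\text{ unitary},\ T\text{ of shape }\mathcal S\}.
$$

In both cases $t_{ij}=0$ for $|i-j|>\omega$. The CMV-like matrices of [1] have shape $\mathcal T(2)$, whose capacity is one.

Let $P(z)=z^nI_d+\sum_{j<n}P_jz^j$ with $P_j\in\mathbb C^{d\times d}$. Put $E_j=e_j\otimes I_d\in\mathbb C^{nd\times d}$, with the index taken modulo $n$, and let $Z$ be the block cyclic shift, $ZE_j=E_{j+1}$. The block companion matrix of $P$ is

$$
C=Z+E_1W^H=Z(I+E_0W^H),\qquad W^H=-[P_{n-1},\dots,P_1,P_0+I_d]. \tag{2.1}
$$

Every $W\in\mathbb C^{nd\times d}$ arises from exactly one $P$.

We first reduce a unitary matrix from several starting vectors. The device is to interleave positive and negative powers in a suitable order, as Cruz-Barroso and Delvaux [7] do for a single vector. The case $p=q=2r$ corresponds to the known block CMV form.

**Lemma 1.** *Let $U\in\mathbb C^{N\times N}$ be unitary, let $x_1,\dots,x_r\in\mathbb C^N$, and assume $r/p+r/q\le1$. There is an orthonormal basis in which $U$ has shape $\mathcal B(p,q)$ and each $x_j$ is a combination of the first $\min\{j,N\}$ basis vectors. If $x_1,\dots,x_k$ are orthonormal, they can be taken as the first $k$ basis vectors.*

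*Proof.* Call an integer $t\ge1$ forward if $\lfloor tr/p\rfloor>\lfloor (t-1)r/p\rfloor$, and backward otherwise. Any $p$ consecutive positive integers include exactly $r$ forward ones. Since $qr/p\le q-r$, any $q$ consecutive positive integers include at least $r$ backward ones. Consider the forward and backward lists

$$
Ux_1,\dots,Ux_r,\,U^2x_1,\dots,U^2x_r,\dots\qquad\text{and}\qquad U^{-1}x_1,\dots,U^{-1}x_r,\,U^{-2}x_1,\dots
$$

Set $y_j=x_j$ for $j\le r$. Let $y_{r+t}$ be the first unused term of the forward or backward list, according to the type of $t$.

We claim that $Uy_j$ is one of $y_1,\dots,y_{j+p}$. If $y_j$ comes from the backward list, then $Uy_j$ precedes it. If it comes from the forward list, then $Uy_j$ is $r$ places later in that list, so it is among the next $p$ terms. If $j\le r$, then $Uy_j$ is the $j$-th of the $r$ forward terms among $y_{r+1},\dots,y_{r+p}$, so its position is at most $r+p-(r-j)=j+p$. In the same way $U^Hy_j$ is one of $y_1,\dots,y_{j+q}$.

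Orthonormalize the $y_j$ in order, discarding dependent vectors, to get $b_1,b_2,\dots$ If $b_i$ comes from $y_j$, then $Ub_i\in\operatorname{span}\{y_1,\dots,y_{j+p}\}$. This space has dimension at most $i+p$, so $Ub_i$ involves only basis vectors of index at most $i+p$. Likewise $U^Hb_i$ involves only those of index at most $i+q$. The span of all the $b_i$ is invariant under $U$ and $U^H$. If it is a proper subspace, we restart in its orthogonal complement with nonzero vectors. The resulting direct sum has shape $\mathcal B(p,q)$. ∎

The unitary matrix in (2.1) splits into two parts, each containing about half of the columns of $E_1$. Let $a=\lfloor d/2\rfloor$ and

$$
\mathcal H_-=\mathbb C^n\otimes\operatorname{span}\{e_1,\dots,e_a\},\qquad
\mathcal H_+=\mathbb C^n\otimes\operatorname{span}\{e_{a+1},\dots,e_d\}.
$$

Both spaces are invariant under $Z$. Write $f_i=E_1e_i$ and $We_i=w_i^-+w_i^+$ with $w_i^\pm\in\mathcal H_\pm$.

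> **Procedure Two_Sided_Reduction**
>
> **Input:** $W$, and $p,q$ with $pq/(p+q)\ge\lceil 3d/2\rceil$.
>
> 1. Reduce $Z|_{\mathcal H_+}$ to shape $\mathcal B(p,q)$ by Lemma 1, starting from $f_{a+1},\dots,f_d,\,w_1^+,\dots,w_d^+$.
> 2. If $a>0$, reduce $Z|_{\mathcal H_-}$ to shape $\mathcal B(q,p)$ by Lemma 1, starting from $f_a,\dots,f_1,\,w_d^-,\dots,w_1^-$.
> 3. Form $Q$ from the basis of step 2 in reverse order, followed by the basis of step 1.

**Theorem 2.** *Let $\mathcal S$ be a shape of capacity $\kappa$.*

1. *If $\kappa\ge\lceil 3d/2\rceil$, every block companion matrix (2.1) is unitarily similar to a matrix of shape $\mathcal S$.*
2. *If $\kappa\ge2d$, the same holds for every sum of a unitary matrix and a matrix of rank at most $d$.*

*Proof.* A matrix of shape $\mathcal B(s,s)$ has shape $\mathcal T(s)$, and these shapes have the same capacity. So we may assume $\mathcal S=\mathcal B(p,q)$. Note that $p,q>\kappa$, and that $r\le\kappa$ is equivalent to $r/p+r/q\le1$.

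For part 1, the two calls to Lemma 1 use $\lceil 3d/2\rceil$ and $\lfloor 3d/2\rfloor$ vectors, so both are allowed. Reversing a basis exchanges the two bandwidths. Hence $Q^HZQ$ has shape $\mathcal B(p,q)$.

Label the columns of $Q$ by consecutive integers so that $f_i$ has label $i$. The vector $w_i^+$ is starting vector number $d-a+i$ in step 1, so it involves only labels from $a+1$ to $i+d$. The vector $w_i^-$ is starting vector number $a+d-i+1$ in step 2, so it involves only labels from $i-d$ to $a$. Therefore $E_1W^H=\sum_i f_i(w_i^-+w_i^+)^H$ has shape $\mathcal B(d,d)$ in the new basis. Since $p,q>d$, part 1 follows.

For part 2, write the matrix as $U+FW^H$, where $F$ and $W$ have $d$ columns, and apply Lemma 1 to these $2d$ columns. The correction is then confined to the leading $2d$ rows and columns, and $p,q>2d$. ∎

The procedure is finite and uses only arithmetic operations and square roots. It needs no assumption about breakdown, and it gives a real orthogonal $Q$ when $P$ is real. For $d=2$ it yields 13 diagonals, against 17 for the block CMV reduction started from both factors of the correction.

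## 3 A necessary condition for approximate band reduction

In this section $\mathcal S$ is a fixed shape of capacity $\kappa$ and width $\omega$. Shapes of doubly infinite matrices are defined as in Definition 1. We write $U(>k,\le k)$ for the submatrix with row indices greater than $k$ and column indices at most $k$, and similarly for other ranges.

The first lemma explains the role of the capacity. It extends the decomposition of unitary matrices with one subdiagonal in [6, Theorem 3.9], which corresponds to $\kappa=0$.

**Lemma 3.** *Let $U$ be a doubly infinite unitary band matrix, $T$ a doubly infinite matrix of shape $\mathcal S$, and $K$ a set of $2\omega^3$ consecutive integers. Assume that, for each $k\in K$, the blocks $U(>k,\le k)$ and $U(\le k,>k)$ agree with those of $T$ and have a common rank $\rho_k$. Then $\rho_k\le\kappa$ for some $k\in K$.*

*Proof.* Let $\mathcal S=\mathcal T(s)$. Since $|K|\ge 2s$, the set $K$ contains the last indices $k<k'$ of two successive blocks. The rows of $U$ with index at most $k$ vanish in the columns after $k'$. The rows with index greater than $k'$ vanish in the columns up to $k$. The two groups of rows are orthogonal, and hence so are their restrictions to the columns $k+1,\dots,k'$. These restrictions have ranks $\rho_k$ and $\rho_{k'}$. Thus $\rho_k+\rho_{k'}\le s$, as required.

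Now let $\mathcal S=\mathcal B(p,q)$. Call $c$ a *lower pivot* if column $c$ of $U(>c,\le c)$ is not a combination of the other columns of that block. Call $c$ an *upper pivot* if the same is true of column $c$ of $U(<c,\ge c)$.

No index is both. For a lower pivot there is a vector $y$ supported on indices $>c$ such that $U^Hy$ is supported on indices $\ge c$ and is nonzero at $c$. For an upper pivot there is a vector $y'$ supported on indices $<c$ such that $U^Hy'$ is supported on indices $\le c$ and is nonzero at $c$. If both existed, $y$ and $y'$ would be orthogonal while $U^Hy$ and $U^Hy'$ would not.

For $k\in K$, the rank $\rho_k$ counts the columns of $U(>k,\le k)$ that are not combinations of the preceding ones. Each such column has index $c$ with $k-p<c\le k$. This $c$ is a lower pivot, because adding rows preserves independence. Symmetrically, $\rho_k$ is at most the number of upper pivots $c$ with $k<c\le k+q$.

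When we sum over $k\in K$, each lower pivot is counted at most $p$ times and each upper pivot at most $q$ times. All of them lie in an interval of $|K|+p+q-1$ integers. Hence

$$
\Big(\frac1p+\frac1q\Big)\sum_{k\in K}\rho_k\le |K|+p+q-1 .
$$

If every $\rho_k$ exceeded $\kappa$, we would have $(p+q)\rho_k\ge pq+1$ for all $k\in K$. This would give $|K|\le pq(p+q-1)<2\omega^3$, a contradiction. ∎

We apply the lemma to matrices of the form

$$
A=U(I+VW^H),\qquad U\text{ unitary},\qquad V^HV=I_d,\qquad X=[V,\,W]. \tag{3.1}
$$

The companion matrix (2.1) is the case $U=Z$, $V=E_0$. A direct computation gives

$$
G:=A^HA-I=XJX^H,\qquad J=\begin{bmatrix}0&I_d\\ I_d&I_d\end{bmatrix}. \tag{3.2}
$$

**Definition 2.** A sequence $A_\nu$ of matrices of the form (3.1), of possibly different sizes, is *admissible* if the following conditions hold.

- (a) For each $k\ge0$ the limit $M_k=\lim_\nu X_\nu^HU_\nu^kX_\nu$ exists.
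- (b) The matrix $D=I_d+W_\nu^HV_\nu$ is nonsingular and independent of $\nu$.
- (c) For each $Y\in\mathbb C^{2d\times2d}$ there is a polynomial $\pi$ in two noncommuting variables, of degree at most $9d^2$, such that $X_\nu^H\pi(A_\nu,A_\nu^H)X_\nu=Y$ for all $\nu$.

Its *moment series* is $\Omega(z)=\sum_{k\ge0}M_kz^k$.

Condition (c) forces any approximate band reduction to concentrate the correction in one short range of indices. The rest of the matrix then affects the moments only through two cuts of small rank, one on each side of that range.

**Theorem 4.** *Let $A_\nu$ be admissible and assume $\operatorname{dist}_{\mathcal S}(A_\nu)\to0$. Then, for some $\ell<32d^2\omega^3$,*

$$
\Omega=X_0^H\Delta^{-1}X_0,\qquad \Delta=I_\ell-zU_0-L_-\Phi_-R_--L_+\Phi_+R_+ . \tag{3.3}
$$

*Here $X_0\in\mathbb C^{\ell\times2d}$, $U_0\in\mathbb C^{\ell\times\ell}$, $L_\pm\in\mathbb C^{\ell\times\kappa}$ and $R_\pm\in\mathbb C^{\kappa\times\ell}$ are constant, and $\Phi_\pm$ are $\kappa\times\kappa$ matrices of power series vanishing at $z=0$. The last two terms of $\Delta$ are absent if $\kappa=0$.*

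*Proof.* Admissibility and the moment series are preserved by unitary similarities and by passing to subsequences. So we may assume $\|A_\nu-T_\nu\|_2\to0$, with $T_\nu$ of shape $\mathcal S$. By (a) with $k=0$, the norms of $X_\nu$, $A_\nu$ and $T_\nu$ are bounded. We omit the index $\nu$ and write $o(1)$ for a term whose norm tends to zero. Put $h=(9d^2+4)\omega$ and $g=h+\omega$.

*Step 1: localization of the correction.* Let $x_1,\dots,x_{2d}$ be the columns of $X$, so that $\|x_1\|_2=1$. Apply (c) with $Y=J^{-1}e_ie_1^TJ^{-1}$. By (3.2),

$$
x_ix_1^H=G\,\pi(A,A^H)\,G .
$$

The right-hand side is a fixed polynomial in $A$ and $A^H$ of degree at most $9d^2+4$. Evaluating it at $T$ and $T^H$ gives

$$
x_ix_1^H=S_i+o(1),\qquad S_i\text{ of shape }\mathcal B(h,h). \tag{3.4}
$$

The norm of $S_1$ tends to one, and it is at most $2h+1$ times the largest modulus of an entry of $S_1$. Hence some entry of $x_1$ has squared modulus at least $1/(2h+1)-o(1)$. Shift the indices so that this entry has index $0$. Column $0$ of (3.4) then shows that

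$$
X=X'+o(1),
$$

where $X'=[V',W']$ is obtained from $X$ by setting to zero the rows outside $[-h,h]$.

*Step 2: passage to a limit.* Extend $A$, $U$ and $T$ to doubly infinite matrices by the identity, and extend $X$ and $X'$ by zeros. By (b) we have $U=A(I-VD^{-1}W^H)$. Therefore

$$
U=U'+o(1),\qquad U'=T-TV'D^{-1}W'^H .
$$

The matrix $U'$ agrees with $T$ outside the square $[-g,g]^2$, so its bandwidth is bounded independently of $\nu$. As in the method of limit operators [11], we pass to a subsequence along which $T$, $U'$ and $X'$ converge entrywise to $\hat T$, $\hat U$ and $\hat X$. If $\mathcal S=\mathcal T(s)$, we also arrange that the block partitions stabilize on every finite interval. Then $\hat T$ has shape $\mathcal S$, and $\hat U$ agrees with $\hat T$ outside $[-g,g]^2$.

Each entry of $U'^HU'$, $U'U'^H$ and $X'^HU'^kX'$ is a fixed finite sum of products of entries. It follows that $\hat U$ is unitary and that $\hat X^H\hat U^k\hat X=M_k$ for all $k\ge0$.

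*Step 3: equality of the off-diagonal ranks.* A finite unitary matrix, partitioned with square diagonal blocks, satisfies

$$
U_{21}^HU_{21}=I-U_{11}^HU_{11},\qquad U_{12}U_{12}^H=I-U_{11}U_{11}^H .
$$

Thus $U(>k,\le k)$ and $U(\le k,>k)$ have the same nonzero singular values, and the extension by the identity does not affect this. For fixed $k$ these blocks converge in norm to those of $\hat U$. Indeed, $U=U'+o(1)$, and the nonzero entries of the corresponding blocks of $U'$ lie in a fixed finite set of positions. By continuity of singular values, $\hat U(>k,\le k)$ and $\hat U(\le k,>k)$ have the same rank for every $k$.

*Step 4: elimination of the two sides.* By Lemma 3 there are indices

$$
-g-2\omega^3\le k_-<-g,\qquad g\le k_+<g+2\omega^3
$$

at which both off-diagonal blocks of $\hat U$ have rank at most $\kappa$. Their distance satisfies $\ell:=k_+-k_-<2g+4\omega^3\le32d^2\omega^3$. Partitioning after $k_-$ and after $k_+$, we get

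$$
\hat U=\begin{bmatrix}U_-&U_{-0}&0\\ U_{0-}&U_0&U_{0+}\\ 0&U_{+0}&U_+\end{bmatrix},\qquad
\hat X=\begin{bmatrix}0\\X_0\\0\end{bmatrix}.
$$

Factor $U_{0\pm}=L_\pm\tilde L_\pm$ and $U_{\pm0}=\tilde R_\pm R_\pm$ through $\mathbb C^\kappa$. For $|z|<1$ we have $\Omega(z)=\hat X^H(I-z\hat U)^{-1}\hat X$. Taking the Schur complement onto the middle block gives (3.3), with $\Phi_\pm=z^2\tilde L_\pm(I-zU_\pm)^{-1}\tilde R_\pm$. ∎

Step 3 uses the fact that $\hat U$ comes from finite matrices. Its conclusion fails for the bilateral shift. In the terminology of [10], it says that $\hat U$ has index zero.

## 4 Optimality of the band form

The series $\Phi_\pm$ in (3.3) are unknown. We show that, when $\kappa$ is small, (3.3) nevertheless forces a polynomial relation of bounded degree among the entries of $\Omega$. Let $\mathcal I_0$ be the set of all positions in a $2d\times2d$ matrix, and let $\mathcal I_1$ be the set of positions outside the leading $d\times d$ block. The second set is needed because, for a companion matrix, the leading block of $\Omega$ does not depend on the coefficients.

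**Definition 3.** Let $\lambda$ be a positive integer and $\mathcal I\in\{\mathcal I_0,\mathcal I_1\}$. A $2d\times2d$ matrix $\Omega$ of power series is *$\lambda$-free on $\mathcal I$* if, for some $\mu\ge1$, the series

$$
z^k\prod_{(i,j)\in\mathcal J}\Omega_{ij},\qquad 0\le k<\lambda,\quad \mathcal J\subseteq\mathcal I, \tag{4.1}
$$

are linearly independent over $\mathbb C$ modulo $z^\mu$. For $\mathcal I=\mathcal I_1$ we also require the leading block of $\Omega$ to be $(1+\tau)I_d$, where $\tau$ is a scalar series divisible by $z^\mu$, possibly zero.

**Lemma 5.** *Let $\Omega$ have a representation (3.3) with $\ell<\lambda$. If $\Omega$ is $\lambda$-free on $\mathcal I_0$, then $\kappa\ge2d$. If $\Omega$ is $\lambda$-free on $\mathcal I_1$, then $2\kappa\ge3d$.*

*Proof.* We work over the field $\mathbb K$ of formal Laurent series in $z$. Let $\mathcal I$ be the set on which $\Omega$ is free. Call $Y\in\mathbb K^{2d\times2d}$ a *variation* if it agrees with $\Omega$ outside $\mathcal I$. Define

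$$
\mathcal M(Y)=\begin{bmatrix}I-zU_0&X_0&L_+\\ X_0^H&Y&0\\ R_-&0&0\end{bmatrix},\qquad
\mathcal N(Y)=\begin{bmatrix}I-zU_0&X_0\\ R_-&0\\ R_+&0\\ X_0^H&Y\end{bmatrix}.
$$

We first show that every variation satisfies

$$
\operatorname{rank}\mathcal M(Y)\le\operatorname{rank}\mathcal M(\Omega),\qquad
\operatorname{rank}\mathcal N(Y)\le\operatorname{rank}\mathcal N(\Omega). \tag{4.2}
$$

Put $\tau=0$ if $\mathcal I=\mathcal I_0$. On variations, any minor of either matrix is a finite sum $\sum_k\tau^k\varphi_k$. Here each $\varphi_k$ is a complex polynomial in $z$ and in the entries $Y_{ij}$ with $(i,j)\in\mathcal I$. It has degree at most $\ell<\lambda$ in $z$ and at most one in each $Y_{ij}$. If $\tau=0$ we keep only $\varphi_0$.

Suppose that the minor vanishes at $\Omega$ and that some $\varphi_k$ is a nonzero polynomial. Take the least such $k$ and divide by $\tau^k$. This gives $\varphi_k(z,\Omega)\equiv0$ modulo $z^\mu$, contrary to the independence of (4.1). Hence a minor that vanishes at $\Omega$ vanishes at every variation, which proves (4.2).

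Both conclusions of the lemma hold if $\kappa\ge2d$, so assume $\kappa<2d$. The spaces

$$
\mathcal Y_\pm=\ker\big(R_\pm\Delta^{-1}X_0\big)\subseteq\mathbb K^{2d}
$$

have dimension at least $2d-\kappa>0$. There is also a nonzero row vector $\eta$ with $\eta X_0^H\Delta^{-1}L_+=0$. Take $\xi\in\mathcal Y_-$, and set $u=\Delta^{-1}X_0\xi$ and $v=\eta X_0^H\Delta^{-1}$. From $R_-u=0$, $vL_+=0$ and (3.3) we obtain

$$
\mathcal M(\Omega)\begin{bmatrix}u\\-\xi\\-\Phi_+R_+u\end{bmatrix}=0,\qquad
\begin{bmatrix}v&-\eta&-vL_-\Phi_-\end{bmatrix}\mathcal M(\Omega)=0 .
$$

Let $(i,j)\in\mathcal I$. Then $\mathcal M(\Omega+e_ie_j^T)=\mathcal M(\Omega)+xy^T$ for two coordinate vectors $x$ and $y$. If $\eta_i\neq0$, the left null vector shows that $x$ is outside the column space of $\mathcal M(\Omega)$. If $\xi_j\ne0$, the right null vector shows that $y^T$ is outside its row space. If both happened, adding $xy^T$ would increase the rank, contrary to (4.2). Therefore

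$$
\eta_i\xi_j=0\qquad\text{for all }(i,j)\in\mathcal I,\ \ \xi\in\mathcal Y_- .
$$

For $\mathcal I=\mathcal I_0$ this gives $\mathcal Y_-=\{0\}$, a contradiction. This proves the first assertion.

For $\mathcal I=\mathcal I_1$ it gives $\mathcal Y_-\subseteq\mathbb K^d\oplus\{0\}$. Exchanging the signs $+$ and $-$ gives the same inclusion for $\mathcal Y_+$. We now show that $\mathcal Y_-\cap\mathcal Y_+=\{0\}$.

Let $\mathcal K$ be the kernel of the first three block rows of $\mathcal N$, which do not involve $Y$. If $(u;-\xi)\in\mathcal K$, then $\Delta u=X_0\xi$, and so $X_0^Hu=\Omega\xi$. Thus $\ker\mathcal N(\Omega)=\mathcal K$. For a variation $Y$ we have $\ker\mathcal N(Y)\subseteq\mathcal K$, and (4.2) forces equality. If $\xi\in\mathcal Y_-\cap\mathcal Y_+$, then $(\Delta^{-1}X_0\xi;-\xi)\in\mathcal K$, and hence $(Y-\Omega)\xi=0$ for every variation. The choices $Y=\Omega+e_{2d}e_j^T$, $1\le j\le 2d$, give $\xi=0$.

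So $\mathcal Y_-$ and $\mathcal Y_+$ are independent subspaces of a space of dimension $d$. Hence $2(2d-\kappa)\le d$, which is the second assertion. ∎

We now construct admissible sequences with free moment series. Fix an integer $\lambda\ge3$. For $1\le i,j\le d$ put $t=(i-1)d+j$ and

$$
\alpha_{ij}=2^{t-1}\lambda,\qquad \beta_{ij}=2^{d^2}\alpha_{ij},\qquad \gamma_{ij}=2^{2d^2}\alpha_{ij},\qquad \delta_{ij}=2^{3d^2}\alpha_{ij},
$$

$$
c_{ij}=t\Big\lfloor\frac n{2d^2+1}\Big\rfloor,\qquad c'_{ij}=(d^2+t)\Big\lfloor\frac n{2d^2+1}\Big\rfloor .
$$

The numbers in the first line are $\lambda$ times distinct powers of two. Let $B=\sum_{i=1}^d i\,e_ie_{i-1}^T\in\mathbb R^{d\times d}$, where $e_0=e_d$. Define

$$
W^H=BE_1^H+\sum_{i,j=1}^d\Big(e_ie_j^TE_{\alpha_{ij}}^H+e_ie_j^TE_{-\beta_{ij}}^H+e_ie_1^TE_{c_{ij}+\gamma_{ij}}^H+e_je_1^TE_{c_{ij}}^H\Big),
$$

$$
\tilde V^H=\frac1{\sqrt{2d+1}}\Big(E_0^H+\sum_{i,j=1}^d\big(e_ie_1^TE_{c'_{ij}+\delta_{ij}}^H+e_je_1^TE_{c'_{ij}}^H\big)\Big).
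$$

Our examples are the $nd\times nd$ matrices

$$
C_n=Z(I+E_0W^H),\qquad \tilde C_n=Z(I+\tilde VW^H). \tag{4.3}
$$

Both are unitary plus rank $d$. For large $n$, the matrix $C_n$ is the block companion matrix of a polynomial whose coefficients have integer entries of modulus at most $d$.

**Lemma 6.** *Restricted to sufficiently large $n$, the sequences $C_n$ and $\tilde C_n$ are admissible and have norms at most $d+3$. The moment series of $C_n$ is $\lambda$-free on $\mathcal I_1$, and that of $\tilde C_n$ is $\lambda$-free on $\mathcal I_0$.*

*Proof.* Let $V=E_0$ and $\theta=1$ in the first case, and $V=\tilde V$ and $\theta=(2d+1)^{-1/2}$ in the second. We use the identity $E_i^HZ^kE_j=I_d$ for $i\equiv j+k\pmod n$, the product being zero otherwise.

The block indices occurring in $V$ and $W$ form clusters of bounded diameter around $0$, the $c_{ij}$ and the $c'_{ij}$. The cyclic distances between these clusters tend to infinity with $n$. So for fixed $k$ and large $n$, only pairs of indices in the same cluster contribute to $X^HZ^kX$, and this matrix is independent of $n$. This proves (a). In particular, for large $n$,

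$$
X^HX=\begin{bmatrix}I_d&0\\0&\operatorname{diag}(\sigma_i)\end{bmatrix},\quad \sigma_i=i^2+4d,\qquad
X^HZX=\begin{bmatrix}0&0\\ \theta B&0\end{bmatrix}. \tag{4.4}
$$

Thus $V^HV=I_d$, condition (b) holds with $D=I_d$, and the norms are at most $1+\sqrt{d^2+4d}\le d+3$.

The same computation gives

$$
\Omega=\begin{bmatrix}
\Omega' & \theta\sum e_je_i^Tz^{\beta_{ij}}\\[4pt]
\theta\big(Bz+\sum e_ie_j^Tz^{\alpha_{ij}}\big)\ \ & \Omega''+\sum e_ie_j^Tz^{\gamma_{ij}}
\end{bmatrix}.
$$

Here $\Omega'=I_d$ for $C_n$, and $\Omega'=I_d+\theta^2\sum e_ie_j^Tz^{\delta_{ij}}$ for $\tilde C_n$. The polynomial $\Omega''$ collects the constant term and the contribution of the cluster around $0$. Its degree is at most $\alpha_{dd}+\beta_{dd}<\gamma_{11}$.

Consequently the entries of $\Omega$ in $\mathcal I_1$, respectively $\mathcal I_0$, are polynomials whose degrees are $\lambda$ times distinct powers of two. By uniqueness of binary expansions, the polynomials (4.1) have distinct degrees. They are therefore independent modulo $z^\mu$ once $\mu$ exceeds all these degrees. This proves freeness, with $\tau=0$.

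It remains to verify (c). Let $A$ be either matrix in (4.3), and let $v_i$ and $w_i$ be the columns of $V$ and $W$. By (3.2) and (4.4),

$$
Gv_i=w_i,\qquad Gw_i=\sigma_i(v_i+w_i).
$$

For each of the two real nonzero roots of $\zeta^2=\sigma_i(1+\zeta)$, the vector $u=\sigma_iv_i+\zeta w_i$ satisfies $Gu=\zeta u$. We say that $u$ has level $i$. A root determines $\sigma_i$, and the $\sigma_i$ are distinct. So $G$ has $2d$ simple nonzero eigenvalues, which do not depend on $n$. The orthogonal projector $\Pi_u$ onto $u$ is therefore a polynomial in $G$ of degree at most $2d$, with coefficients independent of $n$.

We have $Au=Z(\zeta^2v_i+\zeta w_i)$. If $u'$ has level $i'$ and eigenvalue $\zeta'$, then (4.4) gives

$$
u'^HAu=\theta\,\zeta'\zeta^2B_{i'i}.
$$

This is nonzero when $i'\equiv i+1\pmod d$. Any two of the eigenvectors can thus be joined by a chain $u=u_0,u_1,\dots,u_k=u'$, with $1\le k\le d$, in which the level advances cyclically by one at each step. The product

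$$
\Pi_{u_k}A\,\Pi_{u_{k-1}}\cdots A\,\Pi_{u_0}
$$

is a nonzero multiple of $u'u^H$, with a factor independent of $n$. Its degree in $A$ and $A^H$ is at most $4d(d+1)+d\le9d^2$. Finally, the $2d$ vectors $X^Hu$ form a basis of $\mathbb C^{2d}$ that does not depend on $n$. Hence the matrices $X^Hu'u^HX$ form a fixed basis of $\mathbb C^{2d\times2d}$, and (c) follows. ∎

**Theorem 7.** *Let $\mathcal S$ be a shape of capacity $\kappa$ and width $\omega$, and construct (4.3) with any integer $\lambda\ge32d^2\omega^3$.*

1. *If $\kappa<\lceil 3d/2\rceil$, then $\liminf_{n\to\infty}\operatorname{dist}_{\mathcal S}(C_n)>0$.*
2. *If $\kappa<2d$, then $\liminf_{n\to\infty}\operatorname{dist}_{\mathcal S}(\tilde C_n)>0$.*

*Proof.* Suppose that the distance tends to zero along a subsequence. By Lemma 6 and Theorem 4, the moment series has a representation (3.3) with $\ell<\lambda$. Lemmas 5 and 6 then give $2\kappa\ge3d$ in the first case and $\kappa\ge2d$ in the second. Both contradict the hypothesis. ∎

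For exact reductions, the behavior of $C_n$ is the generic one.

**Theorem 8.** *Let $\mathcal S$ have capacity $\kappa<\lceil 3d/2\rceil$. There is $n_0=n_0(d,\mathcal S)$ with the following property. For each $n\ge n_0$, the monic $d\times d$ polynomials of degree $n$ whose block companion matrix is unitarily similar to a matrix of shape $\mathcal S$ lie in a proper real algebraic subset of the coefficient space. In particular, they form a set of measure zero.*

*Proof.* Take $\lambda=32d^2\omega^3$, and let $\mu$ be as in the proof of Lemma 6. Choose $n_0\ge\mu$ so that, for $n\ge n_0$, the matrix $C_n$ satisfies (b) and (c) and its moments of order less than $\mu$ equal their limits.

Fix $n\ge n_0$. For an arbitrary $W$, consider the constant sequence equal to the matrix $C$ in (2.1). It satisfies (a). The leading block of its moment series is $(1-z^n)^{-1}I_d$, which has the form required in Definition 3.

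Condition (b) says that a determinant is nonzero. Condition (c) says that the matrices $X^H\pi(C,C^H)X$ span $\mathbb C^{2d\times 2d}$ as $\pi$ runs over the monomials of degree at most $9d^2$. These two conditions, and the independence of (4.1) modulo $z^\mu$, are full rank conditions on finite matrices whose entries are polynomials in $\operatorname{Re}W$ and $\operatorname{Im}W$. All three hold for $C_n$, so they hold outside a proper real algebraic set. Outside that set, Theorem 4 and Lemma 5 exclude $\operatorname{dist}_{\mathcal S}(C)=0$. ∎

Combining the two directions gives the classification.

**Corollary 1.** *For $d\ge1$ and a shape $\mathcal S$ of capacity $\kappa$, the following are equivalent.*

1. *The block companion matrix of every monic $d\times d$ polynomial is unitarily similar to a matrix of shape $\mathcal S$.*
2. *For every norm-bounded sequence of such matrices with degrees tending to infinity, $\operatorname{dist}_{\mathcal S}$ tends to zero.*
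3. *$\kappa\ge\lceil 3d/2\rceil$.*

*Hence the least number of diagonals of a band valid for all degrees is $4\lceil 3d/2\rceil+1$, and the least block size is $2\lceil 3d/2\rceil$. For unitary plus rank-$d$ matrices of arbitrary size, the same statements hold with $2d$ in place of $\lceil 3d/2\rceil$.*

*Proof.* Statement 1 clearly implies 2, Theorem 7 shows that 2 implies 3, and Theorem 2 shows that 3 implies 1. The number of diagonals follows from $pq/(p+q)\le(p+q)/4$, with equality for $p=q$. A triangular band is contained in a shape with $p=1$ or $q=1$, which has capacity zero. ∎

We record the scalar case separately, since it is the one considered in [1, 2, 3].

**Corollary 2.** *The minimal pairs of bandwidths valid for all scalar companion matrices are $(4,4)$, $(3,6)$ and $(6,3)$. Moreover, let $\lambda=32\cdot7^3$ and $c=\lfloor n/3\rfloor$. There is $\varepsilon>0$ such that, for all large $n$, the companion matrix $C_n$ of*

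$$
z^n-z^{n-1}-z^{n-\lambda}-z^{n-c}-z^{n-c-4\lambda}-z^{2\lambda}-1
$$

*satisfies $\|Q^HC_nQ-T\|_2\ge\varepsilon$ for every unitary $Q$ and every $T$ that has lower and upper bandwidths summing to at most 7, or is block tridiagonal with blocks of size at most 3.*

*Proof.* The three pairs are the minimal solutions of $pq\ge2(p+q)$ in positive integers. The polynomial is the one defined by (4.3) for $d=1$. The matrices $T$ in the statement are covered by finitely many shapes with $\kappa\le1$ and $\omega\le7$. Theorem 7 applies to each of them. ∎

## 5 Conclusion and future work

We have determined the band and block tridiagonal shapes that unitary similarity can reach, uniformly in the size, for block companion matrices and for unitary plus low rank matrices. For scalar polynomials, removing the full row from the form in [1] requires doubling the block size, even when a small error is accepted. For $d\times d$ polynomials with $d$ even, the two-sided reduction saves one quarter of the bandwidth needed for a general rank-$d$ correction, and no further saving is possible.

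Several questions remain open. The constant $\varepsilon$ comes from a compactness argument and is not explicit, and our examples need very large degrees. It would be useful to know the optimal bandwidth for moderate degrees. The reduction has been analyzed in exact arithmetic only, and we do not claim that the QR iteration preserves its upper band. Finally, the splitting in Section 2 has an analogue for block colleague matrices, which are Hermitian plus low rank. We have not proved a matching lower bound for that class.

## References

[1] R. Bevilacqua, G. M. Del Corso, L. Gemignani, *Compression of unitary rank-structured matrices to CMV-like shape with an application to polynomial rootfinding*, arXiv:1307.2186, 2013.

[2] R. Bevilacqua, G. M. Del Corso, L. Gemignani, *Block tridiagonal reduction of perturbed normal and rank structured matrices*, arXiv:1306.5607, 2013.

[3] R. Bevilacqua, G. M. Del Corso, L. Gemignani, *A CMV-based eigensolver for companion matrices*, arXiv:1406.2820, 2014.

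[4] A. Bunse-Gerstner, L. Elsner, *Schur parameter pencils for the solution of the unitary eigenproblem*, Linear Algebra Appl. 154–156 (1991), 741–778.

[5] M. J. Cantero, L. Moral, L. Velázquez, *Five-diagonal matrices and zeros of orthogonal polynomials on the unit circle*, Linear Algebra Appl. 362 (2003), 29–56.

[6] M. J. Cantero, L. Moral, L. Velázquez, *Minimal representations of unitary operators and orthogonal polynomials on the unit circle*, Linear Algebra Appl. 408 (2005), 40–65.

[7] R. Cruz-Barroso, S. Delvaux, *Orthogonal Laurent polynomials on the unit circle and snake-shaped matrix factorizations*, arXiv:0712.2738, 2007.

[8] M. Fiedler, *A note on companion matrices*, Linear Algebra Appl. 372 (2003), 325–331.

[9] L. Gemignani, L. Robol, *Fast Hessenberg reduction of some rank structured matrices*, arXiv:1612.04196, 2016.

[10] D. Gross, V. Nesme, H. Vogts, R. F. Werner, *Index theory of one dimensional quantum walks and cellular automata*, Comm. Math. Phys. 310 (2012), 419–454.

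[11] V. Rabinovich, S. Roch, B. Silbermann, *Limit Operators and Their Applications in Operator Theory*, Birkhäuser, Basel, 2004.

[12] M. Rinelli, R. Vandebril, *Block Krylov subspaces and orthogonal matrix polynomials: a structural correspondence with applications to unitary matrices*, arXiv:2605.16954, 2026.
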